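\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,lined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Instance-Optimal Model Selection and an Eckart--Young Theorem\\ for One-Dimensional Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
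\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to identify the order of each individual Gaussian location mixture on the line. To a mixture with unit variance and density $p$ we attach the integral operator with kernel
\[
 p\Bigl(\frac{x+y}2\Bigr)\,e^{-(x-y)^2/8}\,\bigl(p(x)p(y)\bigr)^{-1/4},
\]
with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots\ge0$. Our main result is an Eckart--Young theorem in Hellinger distance. For every mixing distribution and every $k$, the squared distance to the mixtures with at most $k$ components equals $\tau_k=\sum_{j>k}\kappa_j^2$, up to a fixed power of $\log(1/\tau_k)$. The constants are absolute, and nothing is assumed about the separation, the weights, the support or the size of $k$. It follows that a mixture of order $k$ cannot be told apart from the mixtures of lower order with fewer than $\widetilde\Omega(\kappa_k^{-2})$ samples, even by a test designed for that mixture. Conversely, one polynomial-time estimator, which thresholds the eigenvalues of a rescaled Hankel matrix of histogram counts, recovers the order of every mixture from $\widetilde O(\kappa_k^{-2})$ samples. The collision exponents of super-resolution and the sparse detection boundary are special cases. For $k$ equally weighted components placed at random in $[0,k]$, the sample complexity is $k^{5+o(1)}$.
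\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture models; model-order selection; instance optimality; Hellinger distance; low-rank approximation.

\section{Introduction}

Gaussian mixture models (GMMs) are the usual description of data that come from several unobserved groups. In the one-dimensional location model, an observation has the law
\[
 P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\sigma^2),
\]
with positive weights and distinct means. Most fitting methods take the order $k$ as an input, and too large a value slows the estimation of the other parameters \cite{HK,WY}. Guarantees for estimating $k$ come in three forms:
\begin{itemize}
\item \textit{Consistency}: the order of a fixed $P$ is found as the sample size tends to infinity;
\item \textit{Minimax optimality}: the sample size is the best possible for the hardest member of a class;
\item \textit{Instance optimality}: for every $P$, the sample size is nearly that of the best procedure for that $P$.
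\end{itemize}

Consistency is known for penalized likelihood \cite{Ker,GvH} and for methods that read the order from the rank of a moment matrix \cite{Lin,DG}. The minimax theory is recent, and is stated in terms of the smallest weight $w_{\min}$ and the smallest gap $\Delta$ between two means. For fixed $k$ and bounded means, Liu and Zhang \cite{LZ} showed that the sample complexity scales as $\Delta^{-(4k-4)}$. Their estimator thresholds the singular values of a Hankel matrix of Fourier data at a level that depends on the unknown parameters. Gassiat and Naulet \cite{GN} obtained the optimal error exponent $w_{\min}^2(\sqrt k\Delta)^{4k-4}$ up to a factor $e^{O(k)}$, in every dimension, when $\sigma=1$ and $\sqrt k\Delta\le1$. They also gave a threshold that does not use the unknown parameters.

The triple $(k,\Delta,w_{\min})$ says little about a particular mixture. This is already visible in \cite{LZ}, where the exponent falls from $4k-4$ to $4$ if only one pair of means collides. A general mixture may contain many clusters at different scales, and light components in the tails of heavy ones. Even for $k=2$, a light component leads to a separate theory, that of sparse mixture detection \cite{Ing,DJ}. We ask which functional of $P$ governs all these cases, and whether an eigenvalue test can attain it.

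The obstacle is a missing converse. A large $k$-th eigenvalue shows that $P$ is far from every mixture of lower order. A small one only shows that some \emph{matrix} of lower rank is nearby, and that matrix need not come from a mixture. For this reason, the lower bounds of \cite{LZ,GN} are proved on specially constructed pairs. We prove the converse for every mixture.

\subsection{Problem Setting and Main Contributions}

The common variance is known, and we scale it to one. Let $\varphi$ be the standard normal density and $\varphi_a=\varphi(\cdot-a)$. A probability measure $\nu$ on $\R$ defines the mixture $P$ with density $p=\varphi*\nu$. Its order is the cardinality of the support of $\nu$, which may be infinite. Let $\G_k$ be the class of all mixtures of order at most $k$, and put
\[
 H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad H^2(P,\G_k)=\inf_{Q\in\G_k}H^2(P,Q).
\]
For $P$ of order $k\ge2$, let $n^*(P,\delta)$ be the least $n$ for which some test $\psi$ of $n$ independent observations satisfies
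\begin{equation}\label{eq:nstar}
 \sup_{Q\in\G_{k-1}}Q^{\otimes n}(\psi=1)\le\delta,\qquad P^{\otimes n}(\psi=0)\le\delta .
\end{equation}
The test may depend on $P$. Thus $n^*(P,\delta)$ is a lower bound on the sample size at which any estimator that rarely overestimates can recover the order of $P$. The requirement is one-sided because no finite sample can exclude a very light extra component \cite{Don}.

Let $\kappa_j$ and $\tau_k$ be as in the abstract. Our contributions are the following.
\begin{itemize}
\item We prove that $H^2(P,\G_k)$ equals $\tau_k$ up to a fixed power of $\log(1/\tau_k)$, for every $\nu$ and every $k$ (Theorem~\ref{thm:main}). The approximating mixture has real means, positive weights and no more than $k$ components. No factor depends on $k$.
\item We deduce that $n^*(P,\delta)$ equals $\kappa_k^{-2}$ up to logarithmic factors for every $P$ of order $k$. One polynomial-time estimator, whose only inputs are the sample and $\delta$, attains this bound for all $P$ simultaneously (Theorem~\ref{thm:upper} and Corollary~\ref{cor:nstar}).
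\item We evaluate $\kappa_k$ for an arbitrary collision geometry with fixed $k$ and bounded means, and for random means with $k\to\infty$ (Section~\ref{sec:examples}).
\end{itemize}

The closest work on approximation is that of Ma, Wu and Yang \cite{MWY}. They bound the distance to $\G_k$ from below by an eigenvalue of a trigonometric moment matrix, and from above by local moment matching. This determines, within a constant factor, the number of components needed in the worst case over classes defined by support or tail conditions. Li, Liu and Moitra \cite{LLM} treat individual distributions and unequal variances, but lose a polylogarithmic factor in the number of components. Order selection does not allow the loss of even one component. The model for our theorem is that of Adamyan, Arov and Krein \cite{AAK}: on the Hardy space, a Hankel operator is approximated in operator norm equally well by Hankel operators of rank $k$ and by arbitrary operators of rank $k$.

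Without the factor $(p(x)p(y))^{-1/4}$, our kernel is the one-photon density matrix of incoherent imaging \cite{TNL}, and its nonzero eigenvalues are those of the Toeplitz operator of \cite{GN} at one particular bandwidth. Rescaling a kernel by a power of the density is familiar from diffusion maps \cite{CL}. Here the rescaling is essential. An isolated component of weight $w$ contributes an unscaled eigenvalue of order $w$, which suggests $w^{-2}$ samples when about $w^{-1}$ suffice.

\subsection{Paper Organization and Notations}

Section~\ref{sec:lower} states the approximation theorem and the resulting lower bounds. Section~\ref{sec:alg} gives the estimator, Section~\ref{sec:examples} the examples, and Section~\ref{sec:lim} the limitations. The proofs are in the appendix.

The letters $c,C$ denote positive absolute constants whose values may change, and $f\asymp g$ means $cg\le f\le Cg$. We set
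\[
 \ell(t)=\log(16/t).
\]
For operators, $\norm\cdot$ is the operator norm and $\norm\cdot_r$ the Schatten norm. If $s_1\ge s_2\ge\cdots$ are the singular values of an operator, then $(\sum_{j>k}s_j^r)^{1/r}$ is its $\norm\cdot_r$-distance to the operators of rank at most $k$. This is the Eckart--Young--Mirsky theorem, which we use without further comment.

\section{Lower Bounds of Sample Complexity for Individual Mixtures}\label{sec:lower}

\subsection{The Spectrum of a Mixture}

\begin{definition}
For a finite positive measure $\nu$ and a positive function $m\ge\varphi*\nu$, let $T_{\nu,m}$ be the operator on $L^2(\R)$ with kernel
\begin{equation}\label{eq:kernel}
 K_{\nu,m}(x,y)=\frac{(\varphi*\nu)(\frac{x+y}2)\,e^{-(x-y)^2/8}}{(m(x)m(y))^{1/4}}
 =\int\frac{\sqrt{\varphi_a(x)}}{m(x)^{1/4}}\,\frac{\sqrt{\varphi_a(y)}}{m(y)^{1/4}}\,d\nu(a).
\end{equation}
Denote its eigenvalues by $\kappa_1(\nu,m)\ge\kappa_2(\nu,m)\ge\cdots$, and put $\tau_k(\nu,m)=\sum_{j>k}\kappa_j(\nu,m)^2$. For a mixture $P$ and the weight $m=p$, we write $T_P$, $K_P$, $\kappa_j$ and $\tau_k$.
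\end{definition}

The operator $T_P$ is positive semidefinite, its rank is the order of $P$, and $\sum_j\kappa_j^2\le\sqrt{8\pi}$ (Lemma~\ref{lem:op}). In particular $\ell(\tau_k)\ge1$. If $P$ has order $k$, then $\kappa_1,\dots,\kappa_k$ are the eigenvalues of the $k\times k$ matrix
\begin{equation}\label{eq:gram}
 G_{ij}=\int\sqrt{\frac{w_i\varphi_{\mu_i}(x)\;w_j\varphi_{\mu_j}(x)}{p(x)}}\;dx .
\end{equation}

\subsection{An Eckart--Young Theorem in Hellinger Distance}

\begin{theorem}\label{thm:main}
Let $\nu$ be any probability measure on $\R$, and let $k\ge1$ be smaller than the order of $P$.
\begin{enumerate}
\item[(i)] Every $Q\in\G_k$ satisfies $H^2(P,Q)\ge c\,\tau_k\,\ell(\tau_k)^{-1/2}$.
\item[(ii)] There is a positive measure $\nu'$ with at most $k$ atoms such that $q=\varphi*\nu'$ satisfies
\[
 q\le p\ \text{ on }\R,\qquad \int\frac{(p-q)^2}{p}\le C\,\tau_k\,\ell(\tau_k)^{24}.
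\]
\end{enumerate}
Consequently,
\begin{equation}\label{eq:main}
 c\,\tau_k\,\ell(\tau_k)^{-1/2}\ \le\ H^2(P,\G_k)\ \le\ C\,\tau_k\,\ell(\tau_k)^{24}.
\end{equation}
The same bounds hold for $\min\{1,\inf_{Q\in\G_k}D_{\mathrm{KL}}(Q\|P)\}$ and $\min\{1,\inf_{Q\in\G_k}\chi^2(Q\|P)\}$.
\end{theorem}

The substance is part (ii). Its proof compares two ways of certifying that $\nu$ is not concentrated near a set $A$ of $k$ points. A general certificate is a nonnegative function $F(a)$, the mean of some statistic under $\mathcal N(a,1)$, which vanishes on $A$ while $\int F\,d\nu$ is large. An eigenvalue test can only use certificates of the form $|g|^2$. We show that little is lost by this restriction. The Ohsawa--Takegoshi theorem provides, at each point, a holomorphic substitute for $\sqrt F$ with the right growth, although $F$ has complex zeros. The exponent $1/4$ in \eqref{eq:kernel} is the one for which the growth allowed to $g$ is the square root of that allowed to $F$.

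The set $A$ is chosen by the maximal-volume principle of numerical linear algebra \cite{GE}. That principle normally costs a power of $k$, which we remove with holomorphic cutoff functions. The certificate $F$ is the dual solution of a convex problem. Its positivity, and the passage to exactly $k$ positive components, come from the theory of Chebyshev systems \cite{KS}, which is also the source of the certificates in \cite{SRR}.

\subsection{Lower Bounds via Le Cam's Method}

\begin{theorem}\label{thm:lower}
Let $P$ have order $k\ge2$ and let $0<\delta\le1/8$. Then
\[
 n^*(P,\delta)\ \ge\ \frac{c\,\log(1/\delta)}{\kappa_k^2\,\ell(\kappa_k^2)^{24}} .
\]
\end{theorem}

When the sample is too small to reveal the order, or the order is infinite, one can still ask how many components can be certified. The other eigenvalues answer this question.

\begin{theorem}\label{thm:partial}
Let $P$ have order at least $j\ge2$, possibly infinite. Suppose that an estimator $\widetilde k$ satisfies $P^{\otimes n}(\widetilde k\ge j)\ge7/8$, and $Q^{\otimes n}(\widetilde k\ge j)\le1/8$ for all $Q\in\G_{j-1}$. Then $n\ge c\,\tau_{j-1}^{-1}\ell(\tau_{j-1})^{-24}$. If $\nu$ is supported in an interval of length $R_0$, then
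\[
 n\ \ge\ \frac{c}{(1+R_0)\,\kappa_j^2\,\ell(\kappa_j^2)^{25}} .
\]
\end{theorem}

\section{Estimation Algorithm and Upper Bound on Sample Complexity}\label{sec:alg}

The kernel \eqref{eq:kernel} involves only the density of the observations. It can therefore be estimated from histograms, with no deconvolution and no bound on the means. The matrix $\widehat H$ below is a banded and diagonally rescaled Hankel matrix, since $e^{-(i-j)^2h^2/8}=e^{(i+j)^2h^2/8}e^{-i^2h^2/4}e^{-j^2h^2/4}$. It has $O(n^{3/2}\sqrt{\log(n/\delta)})$ nonzero rows, so the algorithm uses polynomially many arithmetic operations. The number $C_0$ is an absolute constant fixed in the proof.

\begin{algorithm}[H]
\caption{Model Selection by a Density-Weighted Hankel Matrix}\label{alg}
\Input{samples $X_1,\dots,X_n$, level $\delta\in(0,1/8]$}
$\Lambda\gets\log(n/\delta)$ and $h\gets n^{-1/2}$; if $\Lambda^{3/2}>n$, return $\widehat k=0$\;
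$y_l\gets$ fraction of the samples in $B_l=[(2l-1)h/4,\,(2l+1)h/4)$, for $l\in\mathbb Z$\;
$\widehat m_i\gets\frac{\sqrt\Lambda}{n}\bigl(\Lambda+\#\{r:|X_r-ih|\le\frac1{2\sqrt\Lambda}\}\bigr)$, for $i\in\mathbb Z$\;
$\widehat H_{ij}\gets2y_{i+j}\,e^{-(i-j)^2h^2/8}(\widehat m_i\widehat m_j)^{-1/4}$ if $|i-j|h\le4\sqrt\Lambda$, and $0$ otherwise\;
\Output{$\widehat k\gets$ number of eigenvalues of $\widehat H$ larger than $C_0\sqrt{\Lambda/n}$.}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $N_P(t)=\#\{j:\kappa_j>t\}$. For every mixing distribution, every $n\ge1$ and every $\delta\in(0,1/8]$, the output of Algorithm~\ref{alg} satisfies
\[
 N_P\bigl(C\Lambda^{5/4}/\sqrt n\bigr)\ \le\ \widehat k\ \le\ N_P\bigl(\sqrt{\Lambda/n}\bigr)
\]
with probability at least $1-\delta$. On this event, $\widehat k$ does not exceed the order of $P$.
\end{theorem}

\begin{corollary}[Instance optimality]\label{cor:nstar}
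For every $k\ge2$, every $P$ of order $k$ and every $\delta\in(0,1/8]$,
\[
 \frac{c\,\log(1/\delta)}{\kappa_k^2\,\ell(\kappa_k^2)^{24}}\ \le\ n^*(P,\delta)\ \le\ \frac{C\,\ell(\delta\kappa_k^2)^{5/2}}{\kappa_k^2}.
\]
Whenever $n$ is at least the right-hand side, Algorithm~\ref{alg} returns $k$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Write $n=z/\kappa_k^2$, so that $\Lambda\le\log z+\ell(\delta\kappa_k^2)$. If $z$ is at least a large multiple of $\ell(\delta\kappa_k^2)^{5/2}$, then both bounds in Theorem~\ref{thm:upper} equal $k$. The test $\mathbf 1\{\widehat k\ge k\}$ then satisfies \eqref{eq:nstar}.
\end{proof}

Thus knowing $P$ in advance saves only logarithmic factors, however large $k$ is. The same argument shows that the algorithm reports at least $j$ components once $n\ge C\kappa_j^{-2}\ell(\delta\kappa_j^2)^{5/2}$. By Theorem~\ref{thm:partial}, for mixing distributions on a fixed bounded interval this is nearly optimal for all $j$ at once.

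\section{Examples}\label{sec:examples}

\subsection{Arbitrary Collision Geometry}

\begin{proposition}\label{prop:product}
If $P$ has order $k$ and its means lie in $[-R_0,R_0]$, then $\kappa_k$ is bounded above and below by
\[
 \min_{1\le i\le k}\ w_i\prod_{j\ne i}(\mu_i-\mu_j)^2
\]
times positive constants that depend only on $k$ and $R_0$.
\end{proposition}

For fixed weights and one cluster of $m$ means with gaps of order $\Delta$, this makes $\kappa_k^{-2}$ of order $\Delta^{-4(m-1)}$. That exponent is shown to be sufficient in \cite{LZ}, and necessary for $m=2$ and $m=k$. The formula also covers several clusters, nested scales and weights that vanish at different rates.

\subsection{Many Components with Random Means}

\begin{proposition}\label{prop:random}
Let $w_i=1/k$, and let $\mu_1,\dots,\mu_k$ be independent and uniform on $[0,k]$. As $k\to\infty$, $\log\kappa_k/\log k\to-5/2$ in probability. Hence $n^*(P,\delta)=k^{5+o(1)}$ in probability for fixed $\delta\le1/8$, and Algorithm~\ref{alg} attains this sample size.
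\end{proposition}

Here the smallest gap is $\Delta=k^{-1+o(1)}$. The minimax sample size for that separation is $k^{(2+o(1))k}$ \cite{GN}, so a typical mixture is far easier than the worst one with the same $(k,\Delta,w_{\min})$.

\begin{remark}[A light component in the tail]
The opposite extreme gives a check against known results. Let $P=(1-w)\mathcal N(0,1)+w\mathcal N(\Delta,1)$, with $w=n^{-\beta}$, $\Delta=\sqrt{2r\log n}$, $1/2<\beta<1$ and $0<r<\beta$. The two vectors with Gram matrix \eqref{eq:gram} are asymptotically orthogonal, so $\kappa_2\sim G_{22}=w\int\varphi_\Delta/\sqrt p$. Laplace's method gives $\kappa_2^2=n^{2r-2\beta+o(1)}$ for $r\le\beta/3$, and $\kappa_2^2=n^{-(\beta+r)^2/(4r)+o(1)}$ otherwise. The exponent equals $-1$ at $r=\beta-1/2$ if $\beta\le3/4$, and at $r=(1-\sqrt{1-\beta})^2$ if $\beta\ge3/4$. This is the detection boundary of \cite{Ing,DJ}.
\end{remark}

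\section{Limitations and Future Work}\label{sec:lim}

First, the exponent $24$ in Theorem~\ref{thm:main} has not been optimized, and we do not know the best one. For fixed $k$ and bounded means, the worst-case bounds of \cite{LZ,GN} have no logarithmic loss, whereas ours do. We have not evaluated $C_0$ or tested the estimator numerically.

Second, the variance is common and known. With unknown variances the null class is larger, and $\kappa_k^{-2}$ remains only a lower bound, up to logarithms.

Finally, the passage to exactly $k$ components counts zeros on the real line. We do not know which functional replaces $\kappa_k$ in higher dimensions.

\appendix
\section{Proofs and Auxiliary Results}

\subsection{Auxiliary Results}

We use three published results.

\begin{proposition}[Ohsawa--Takegoshi \cite{OT}, for a point in the disc]\label{prop:OT}
If $\phi$ is subharmonic on the unit disc $\mathbb D$ and $\phi(0)>-\infty$, there is a holomorphic $f$ on $\mathbb D$ with $f(0)=1$ and $\int_{\mathbb D}|f|^2e^{-\phi}\le Ce^{-\phi(0)}$, where $C$ is absolute.
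\end{proposition}

\begin{proposition}[Generalized Gaussian quadrature {\cite[Chapter II]{KS}}]\label{prop:quad}
Let $U$ be a $2k$-dimensional space of continuous real functions on a compact interval $I$, whose nonzero elements have at most $2k-1$ zeros. For every finite positive measure on $I$, there is a positive measure on $I$ with at most $k$ atoms that gives the same integral to every element of $U$.
\end{proposition}

\begin{proposition}[Matrix Bernstein inequality {\cite[Theorem 7.7.1]{Tro}}]\label{prop:bern}
Let $Z_r$ be independent centered symmetric matrices with $\norm{Z_r}\le b$ and $\sum_r\E Z_r^2\preceq V$. Put $v=\norm V$. For $t\ge\sqrt v+b/3$,
\[
 \mathbb P\Bigl(\Bigl\|\sum_rZ_r\Bigr\|\ge t\Bigr)\le\frac{8\operatorname{tr}V}{v}\exp\Bigl(-\frac{t^2/2}{v+bt/3}\Bigr).
\]
\end{proposition}

The next lemma is a classical consequence of Rolle's theorem. For a finite set $A\subset\R$, let $U_A$ be the real span of $\{\varphi_a,\varphi_a':a\in A\}$. A \emph{double zero} of $f$ is a real point where $f=f'=0$.

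\begin{lemma}\label{lem:zeros}
A nonzero element of $U_A$ has at most $2|A|-1$ real zeros, counted with multiplicity. Let $f=\varphi*\gamma-u$, where $\gamma$ is a finite positive measure and $u\in U_A$.
\begin{enumerate}
\item[(a)] If $\gamma(\R\setminus A)>0$, then $f$ has at most $2|A|$ real zeros, counted with multiplicity.
\item[(b)] If $f$ has at least $|A|$ distinct double zeros, then $f\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\partial-a=e^{ax}\partial e^{-ax}$ lowers the number of real zeros by at most one. If $u\in U_A$ is nonzero, at most $2|A|-1$ such operators turn $u/\varphi$ into a nonzero multiple of an exponential. This proves the first claim. Part (a) follows in the same way from
\[
 \prod_{a\in A}(\partial-a)^2\,\frac f\varphi\,(x)=\int\prod_{a\in A}(b-a)^2\,e^{bx-b^2/2}\,d\gamma(b)>0 .
\]
For (b), we may assume that $A$ is nonempty. Let $B$ consist of $|A|$ double zeros of $f$, and fix $b>\max A$. By the first claim, Hermite interpolation from $U_A$ on $B$ is solvable, so some $f_0\in\varphi_b+U_A$ has double zeros on $B$. By (a), these are its only zeros and each has multiplicity two. As $f_0$ is positive near $+\infty$, it is positive off $B$. If $f(x_0)<0$, then $f+tf_0$ vanishes at $x_0$ for some $t>0$. It then has $2|A|+1$ zeros, contrary to (a).
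\end{proof}

We turn to the operators. If $m=\varphi*\gamma$ is finite and $\gamma\ne0$ is a positive measure, then $m(x)e^{x^2/2}$ is a Laplace transform, and hence log-convex. Therefore
\begin{equation}\label{eq:convex}
 (\log m)''\ge-1,\qquad m(x)m(y)\ge m\Bigl(\frac{x+y}2\Bigr)^2e^{-(x-y)^2/4}.
\end{equation}
By \eqref{eq:kernel}, $T_{\nu,m}=J_m^*J_m$, where $J_m:L^2(\R)\to L^2(\nu)$ is given by $J_mv(a)=\int v\,m^{-1/4}\sqrt{\varphi_a}$.

\begin{lemma}\label{lem:op}
\begin{enumerate}
\item[(a)] If $m$ satisfies \eqref{eq:convex}, then $\norm{T_{\nu,m}-T_{\nu',m}}_2^2\le\sqrt{8\pi}\int(\varphi*\nu-\varphi*\nu')^2/m$. In particular $\norm{T_P}_2^2\le\sqrt{8\pi}$. The rank of $T_P$ is the order of $P$.
\item[(b)] $K_P(x,y)^2\le\min\bigl\{\sqrt{p(x)p(y)},\ p(\frac{x+y}2)e^{-(x-y)^2/8}\bigr\}$.
\item[(c)] Let $m\ge p$, $b\ge1$ and $W=\{m>bp\}$. Then
\begin{gather*}
 \kappa_j(\nu,m)\le\kappa_j\le\sqrt b\,\kappa_j(\nu,m)+\norm{1_WT_P1_W},\\
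 \tau_k^{1/2}\le\sqrt b\,\tau_k(\nu,m)^{1/2}+\norm{1_WT_P1_W}_2 .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:convex} to the squared kernel and integrate in the variables $(x+y)/2$ and $x-y$. The map $J_p^*f=p^{-1/4}\,(\sqrt\varphi*(f\nu))$ is injective, by the Fourier transform, so the rank is $\dim L^2(\nu)$. In (b), the first bound is $K_P(x,y)^2\le K_P(x,x)K_P(y,y)$, and the second follows from \eqref{eq:convex}. For (c), we have $J_m=J_p\,(p/m)^{1/4}$ and $\sqrt{p/m}\le1\le\sqrt{bp/m}+1_W$. Hence
\[
 J_mJ_m^*\preceq J_pJ_p^*\preceq\sqrt b\,J_mJ_m^*+J_p1_WJ_p^* .
\]
The last operator has the same nonzero eigenvalues as $1_WT_P1_W$. The claims follow from monotonicity of eigenvalues and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Let $Q\in\G_k$ have density $q$, and put $\eta=H^2(P,Q)$ and $m=p+q$. The operator of $Q$ with weight $m$ has rank at most $k$, and $\int(p-q)^2/m\le2\eta$. So $\tau_k(\nu,m)\le C\eta$ by Lemma~\ref{lem:op}(a). On $W=\{m>5p\}$ we have $p\le(\sqrt q-\sqrt p)^2$, and thus $P(W)\le\eta$. Using the first bound of Lemma~\ref{lem:op}(b) for $|x-y|\le t$ and the second for $|x-y|>t$, we get
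\[
 \norm{1_WT_P1_W}_2^2\le2t\eta+Ce^{-t^2/8}.
\]
With $t^2=8\ell(\eta)$, Lemma~\ref{lem:op}(c) gives $\tau_k\le C\eta\,\ell(\eta)^{1/2}$. In particular $\tau_k\le C\sqrt\eta$, so $\ell(\eta)\le C\ell(\tau_k)$, and (i) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Fix $0<\eps\le\eps_0$, where $\eps_0$ is a small absolute constant, and set
\[
 L=\log(1/\eps),\quad N=\lceil L\rceil,\quad R=8N\sqrt L,\quad M=2R+1,\quad D=NM .
\]
Thus $M\asymp L^{3/2}$ and $D\asymp L^{5/2}$.

\paragraph{Step 1: Reduction to few atoms per unit length.}
We begin with a one-sided form of local moment matching \cite{Zha,MWY}.

\begin{lemma}\label{lem:reduce}
There is a finitely supported positive measure $\nu_0$ such that $p_0=\varphi*\nu_0$ satisfies $p_0\le p$ and $\int(p-p_0)\le\eps$. It has at most $N$ atoms in each interval $[i,i+1)$, $i\in\mathbb Z$, and none in those of zero $\nu$-measure.
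\end{lemma}

\begin{proof}
Discard all but finitely many intervals, losing mass at most $\eps/2$. Treat each remaining interval separately, and translate it to $[0,1)$. Let $\gamma$ be the restriction of $e^{-a^2/2}d\nu(a)$ to it. If $\gamma$ has at most $N$ support points, change nothing. Otherwise let $\gamma'$ be its $N$-point Gauss quadrature, and replace this part of $\nu$ by $e^{a^2/2}d\gamma'(a)$. The classical error formula reads
\[
 \int f\,d(\gamma-\gamma')=\frac{f^{(2N)}(\xi)}{(2N)!}\int\pi_N^2\,d\gamma\quad\text{for some }\xi\in[0,1],
\]
where $\pi_N$ is the monic orthogonal polynomial. Comparison with $(a-\frac12)^N$ gives $\int\pi_N^2\,d\gamma\le4^{-N}\nu([0,1))$. For $f(a)=e^{ax}$ the error is nonnegative, which gives $p_0\le p$. For $f(a)=e^{a^2/2}$, Cauchy's estimate shows that the fraction of mass lost is at most $e^24^{-N}\le\eps/2$.
\end{proof}

Write $\nu_0=\sum_{a\in S}w_a\delta_a$ with $w_a>0$. An interval of length $M$ contains at most $CD$ points of $S$. In Steps 2--5 we assume that $|S|>k$.

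\paragraph{Step 2: A space of holomorphic functions.}
Define
\[
 \bar m(x)=\frac32\int p(x-t)e^{-|t|}\,dt,\qquad m=p+\eps\bar m .
\]
Then $\int\bar m=3$, the function $\log\bar m$ is $1$-Lipschitz, and $m$ satisfies \eqref{eq:convex}. By \eqref{eq:convex}, $p(x+t)+p(x-t)\ge2p(x)e^{-t^2/2}$. Since $\int_0^\infty e^{-t-t^2/2}dt\ge\frac12$, we get $p\le\frac23\bar m$, and so $\eps\bar m\le m\le\bar m$. Put
\[
 \Omega(s)=\max_x\ m(x)^{-1/2}e^{-(x-s)^2/2}.
\]
The logarithm of the function being maximized has second derivative at most $-\frac12$. It therefore has a unique maximizer $x(s)$. The inverse of $s\mapsto x(s)$ is $s(x)=x+m'(x)/(2m(x))$, and $s'(x)\ge\frac12$. We have
\begin{equation}\label{eq:Omega}
 \frac{e^{-(x-s)^2/2}}{\sqrt{m(x)}}\le\Omega(s)e^{-(x-x(s))^2/4},\qquad
 |x(s)-s|\le2\sqrt L,\qquad
 \Omega(s)\le\frac2{\sqrt{\eps\bar m(s)}} .
\end{equation}
The first bound is strong concavity. For the second, $\Omega(s)\ge m(s)^{-1/2}$ shows that $d=|x(s)-s|$ satisfies $d^2\le\log(m(s)/m(x(s)))\le L+d$. The third follows from $m(x)\ge\eps\bar m(s)e^{-|x-s|}$.

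Let $\Sigma=\{z=s+iy:|y|<M\}$. Let $\A$ be the Hilbert space of holomorphic functions on $\Sigma$ with
\[
 \norm g^2=\int_\Sigma|g|^2\,d\omega<\infty,\qquad d\omega=\frac{e^{-y^2/2}}{\Omega(s)}\,ds\,dy .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the restriction map $\A\to L^2(\nu_0)$.

\begin{lemma}\label{lem:compare}
$\sum_{j>k}\lambda_j^2\le CM^2(\tau_k+\eps)$.
\end{lemma}

\begin{proof}
We factor the restriction map, up to a small error, through the operator $J_m$ of $\nu_0$. For $g\in\A$ and $a\in\R$, set
\[
 [g]_a^2=\bar m(a)^{-1/2}\int_\Sigma e^{-2|s-a|}|g|^2\,d\omega .
\]
The mean value inequality on unit discs, the last bound in \eqref{eq:Omega} and the Lipschitz property of $\log\bar m$ give
\begin{equation}\label{eq:point}
 |g(s+iy)|\le C\eps^{-1/4}e^{(|y|+1)^2/4}e^{2|s-a|}\,[g]_a,\qquad|y|\le2R .
\end{equation}

Let $E(\zeta)=\exp(-(\zeta/R)^{4N})$, and suppose that $|\operatorname{Re}\zeta|\le2\sqrt L$. The angle between $\zeta$ and the imaginary axis is at most $\pi\sqrt L/|\zeta|$. So $\zeta^{4N}$ has argument at most $\pi/2$ in absolute value if $|\zeta|\ge R$, and at most $\pi/4$ if $|\zeta|\ge2R$. Hence
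\[
 |E(\zeta)|\le e,\qquad |E(\zeta)|\le\exp(-\eps^{-2})\ \text{ if }|\zeta|\ge2R .
\]
Also $0\le1-E(iy)\le2^{-4N}\le\eps^2$ for real $|y|\le R/2$. Define
\[
 I(x,s)=\frac1{4\pi}\int_{-2R}^{2R}g(s+iy)\,e^{(s+iy-x)^2/4}\,E(s+iy-x)\,dy,\qquad u(x)=I(x,s(x)).
\]
Since $m(x)^{1/2}e^{(s(x)-x)^2/2}=1/\Omega(s(x))$, the Cauchy--Schwarz inequality gives
\[
 |u(x)|^2m(x)^{1/2}\le CM\int_{-2R}^{2R}|g(s(x)+iy)|^2\frac{e^{-y^2/2}}{\Omega(s(x))}\,dy .
\]
As $s'(x)\ge\frac12$, the linear map $Vg=(2\pi)^{1/4}m^{1/4}u$ from $\A$ to $L^2(\R)$ satisfies $\norm V^2\le CM$. Moreover $J_mVg(a)=\int u(x)e^{-(x-a)^2/4}dx$. We claim that
\begin{equation}\label{eq:err}
 |g(a)-J_mVg(a)|\le C\eps\,[g]_a .
\end{equation}

By Cauchy's theorem, $u(x)-I(x,x)$ is a sum of two integrals over horizontal segments at heights $\pm2R$, of length at most $2\sqrt L$. There $|E|\le\exp(-\eps^{-2})$, and by \eqref{eq:point} the other factors are at most $e^{CL^3}e^{2|x-a|}[g]_a$. Thus $|u(x)-I(x,x)|\le\eps e^{2|x-a|}[g]_a$, and we may replace $u(x)$ by $I(x,x)$ in proving \eqref{eq:err}. Moving the line of integration in $x$, as \eqref{eq:point} permits, gives
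\[
 \int I(x,x)e^{-(x-a)^2/4}dx=\frac1{4\pi}\int_{-2R}^{2R}E(iy)\Gamma(y)\,dy,\qquad
 \Gamma(y)=\int g(a+x)e^{-x^2/4+ixy/2}dx .
\]
Moving the last integral to $\operatorname{Im}x=\operatorname{sgn}y$ gives $|\Gamma(y)|\le C\eps^{-1/4}e^{-|y|/2}[g]_a$ for all real $y$. By Fourier inversion, $\int_\R\Gamma=4\pi g(a)$. The remaining error is therefore at most $C\eps^{-1/4}(\eps^2+e^{-R/4})[g]_a$, which proves \eqref{eq:err}.

Let $\mathcal E:\A\to L^2(\nu_0)$ be the restriction map minus $J_mV$. By \eqref{eq:err} and the Hahn--Banach and Riesz theorems, $\mathcal Eg(a)=\int g\,\overline{\phi_a}\,d\omega$ for some $\phi_a$ with $\int e^{2|s-a|}|\phi_a|^2d\omega\le C\eps^2\bar m(a)^{-1/2}$. Hence
\[
 |\langle\phi_a,\phi_b\rangle_{L^2(\omega)}|^2\le\frac{C\eps^4e^{-2|a-b|}}{\sqrt{\bar m(a)\bar m(b)}}\le\frac{C\eps^4e^{-|a-b|}}{\bar m(b)} .
\]
If $b$ lies in a unit interval $I$, then $\bar m(b)\ge p_0(b)\ge\varphi(1)\nu_0(I)$. So $\sum_{b\in S\cap I}w_b/\bar m(b)\le C$, and
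\[
 \norm{\mathcal E}_4^4\le\sum_{a,b\in S}w_aw_b|\langle\phi_a,\phi_b\rangle|^2\le C\eps^4 .
\]
It follows that $(\sum_{j>k}\lambda_j^2)^{1/4}\le\norm V\,\tau_k(\nu_0,m)^{1/4}+C\eps$. Finally $\int(p-p_0)^2/m\le\eps$, so Lemma~\ref{lem:op}(a),(c) give $\tau_k(\nu_0,m)\le2\tau_k+C\eps$.
\end{proof}

\paragraph{Step 3: Choice of $k$ nodes.}
For $a\in S$, define $e_a\in\A$ by $\langle g,e_a\rangle=\sqrt{w_a}\,g(a)$. These vectors are linearly independent, because $\A$ contains every polynomial times $e^{-z^2}$. Choose $A\subset S$ of size $k$ that maximizes the Gram determinant of $(e_a)_{a\in A}$. For real $a$, put
\[
 \Pi(a)=\sup\{|g(a)|^2:\ g\in\A,\ \norm g\le1,\ g=0\text{ on }A\}.
\]
For $a\in S$, put $\sigma_a=w_a\Pi(a)$. Then $\sigma_a=\norm{e_a^\perp}^2$, where $e_a^\perp$ is the part of $e_a$ orthogonal to the span of $(e_b)_{b\in A}$.

\begin{lemma}\label{lem:nodes}
$\sum_{a\in S}\sigma_a^2\le CD^5\sum_{j>k}\lambda_j^2$.
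\end{lemma}

\begin{proof}
Let $(g_b)_{b\in A}$ be the dual basis of $(e_b)_{b\in A}$ in their span. For $a\in S\setminus A$, let $g_a=e_a^\perp/\sigma_a$. The squared distances of $e_b$ and $e_a$ to the span of $(e_{b'})_{b'\in A\setminus\{b\}}$ are $\norm{g_b}^{-2}$ and $|\langle g_b,e_a\rangle|^2\norm{g_b}^{-2}+\sigma_a$. Exchanging $b$ for $a$ cannot increase the determinant, so
\begin{equation}\label{eq:swap}
 |\langle g_b,e_a\rangle|^2+\sigma_a\norm{g_b}^2\le1\qquad(b\in A,\ a\in S\setminus A).
\end{equation}

Fix $t\in\{2^i:i\in\mathbb Z\}$ such that $S_t=\{a\in S:t\le\sigma_a<2t\}$ is nonempty. Let $Z$ be a maximal subset of $S_t$ with mutual distances at least $2M$. Then $|S_t|\le CD|Z|$. By \eqref{eq:swap} and the definition of $g_a$, we have $\norm{g_b}^2\le1/t$ for all $b\in A\cup Z$. For $\alpha\in\mathbb C^{A\cup Z}$, consider
\[
 g(z)=\sum_{b\in A\cup Z}\alpha_b\,g_b(z)\,e^{-(z-b)^2/M^2}.
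\]
On $\Sigma$ we have $\sum_{b\in S}|e^{-(z-b)^2/M^2}|^2\le CD$. The Cauchy--Schwarz inequality at each $z$ therefore gives $\norm g^2\le CD|\alpha|^2/t$.

The vector $(\langle g,e_a\rangle)_{a\in A\cup Z}$ equals
\[
 \begin{pmatrix}I&0\\ W_1&I+W_2\end{pmatrix}\alpha ,
\]
where $W_2$ has zero diagonal. By \eqref{eq:swap}, $|(W_1)_{ab}|\le e^{-(a-b)^2/M^2}$. For $a,b\in Z$ we have $|\langle g_b,e_a\rangle|\le\sqrt{\sigma_a/\sigma_b}\le\sqrt2$. Schur's test gives
\[
 \norm{W_1}^2\le CD,\qquad\norm{W_2}\le2\sqrt2\sum_{i\ge1}e^{-4i^2}<\tfrac12 .
\]
So the inverse of the block matrix has norm at most $C\sqrt D$, and
\[
 \int|g|^2d\nu_0\ge\frac{|\alpha|^2}{CD}\ge\frac{t}{CD^2}\norm g^2 .
\]
These functions $g$ form a space of dimension $k+|Z|$. Hence $\lambda_{k+|Z|}\ge t/(CD^2)$, that is, $|Z|\le\#\{j>k:CD^2\lambda_j\ge t\}$. Summing over $t$,
\[
 \sum_{a\in S}\sigma_a^2\le CD\sum_{j>k}\ \sum_{t\le CD^2\lambda_j}t^2\le CD^5\sum_{j>k}\lambda_j^2 .\qedhere
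\]
\end{proof}

\paragraph{Step 4: A substitute for the square root.}

\begin{lemma}\label{lem:sqrt}
Let $F$ be entire, with $F=F'=0$ on $A$ and $|F(s+iy)|\le\beta\,\Omega(s)e^{y^2/2}$ on $\Sigma$. Then $|F(a)|\le CM^2\beta\,\Pi(a)$ for every real $a$.
\end{lemma}

\begin{proof}
Assume that $F(a)\ne0$. Write $F=\pi_A^2F_1$, where $\pi_A(z)=\prod_{b\in A}(z-b)$ and $F_1$ is entire. The map $\Theta(z)=\tanh(\pi(z-a)/(4M))$ sends $\Sigma$ conformally onto $\mathbb D$, with $\Theta(a)=0$ and $\Theta'(a)=\pi/(4M)$. Let $f$ be given by Proposition~\ref{prop:OT} for $\phi=\log|F_1\circ\Theta^{-1}|$, and put
\[
 g=|F_1(a)|^{1/2}\,\pi_A\cdot(f\circ\Theta)\cdot\frac{\Theta'}{\Theta'(a)} .
\]
Then $g$ vanishes on $A$ and $|g(a)|^2=|F(a)|$. By the growth bound and a change of variables,
\[
 \norm g^2\le\beta\int_\Sigma\frac{|g|^2}{|F|}\,ds\,dy=\frac{\beta\,|F_1(a)|}{\Theta'(a)^2}\int_{\mathbb D}|f|^2e^{-\phi}\le CM^2\beta .
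\]
The claim follows from $|g(a)|^2\le\Pi(a)\norm g^2$.
\end{proof}

\paragraph{Step 5: From $k$ nodes to $k$ positive components.}

\begin{lemma}\label{lem:positive}
There is a positive measure $\nu'$ with at most $k$ atoms such that $q=\varphi*\nu'$ satisfies $q\le p_0$ and $\int(p_0-q)^2/m\le CM^4D\sum_{a\in S}\sigma_a^2$.
\end{lemma}

\begin{proof}
Let $a_-=\min S-2$ and $a_+=\max S+2$. For $\theta\in(0,1)$, put $\nu_\theta=\nu_0+\theta\delta_{a_-}+\theta\delta_{a_+}$ and $p_\theta=\varphi*\nu_\theta$. The two extra atoms ensure that $u/p_\theta\to0$ at $\pm\infty$ for every $u\in U_A$. All integrals below converge, because $m(x)\ge\eps\bar m(0)e^{-|x|}$.

\emph{A convex problem.} Let $r$ minimize $\int r^2/m$ over the nonempty closed convex set $\{r\in p_\theta+U_A:r\ge0\}$. Since $r$ is analytic and $r/p_\theta\to1$ at $\pm\infty$, its set $B$ of real zeros is finite. They are double zeros, so $|B|\le k$ by Lemma~\ref{lem:zeros}(a).

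If $u\in U_A$ is positive on $B$, then $r+tu\ge0$ for small $t>0$, and so $\int ur/m\ge0$. As $U_A$ contains a positive function, the same conclusion holds if $u\ge0$ on $B$. By Farkas' lemma, there are $\eta_b\ge0$ with
\begin{equation}\label{eq:kkt}
 \int\frac{ur}m=\sum_{b\in B}\eta_b\,u(b)\qquad(u\in U_A).
\end{equation}

\emph{The certificate.} Define the entire functions
\[
 F_+(z)=\int\varphi(x-z)\frac{r(x)}{m(x)}\,dx,\qquad F(z)=F_+(z)-\sum_{b\in B}\eta_b\,\varphi(b-z).
\]
By \eqref{eq:kkt}, $F$ has a double zero at every point of $A$. Apply Lemma~\ref{lem:zeros} to $F$, with $B$ in the role of $A$. Part (a) gives $|B|\ge k$, so $|B|=k$. Part (b) then gives $F\ge0$ on $\R$. Since $|\varphi(x-s-iy)|=e^{y^2/2}\varphi(x-s)$ and $\eta_b\ge0$, we conclude that
\[
 |F(s+iy)|\le2e^{y^2/2}F_+(s).
\]

\emph{The value of the problem.} Put $f=r/\sqrt m$. By \eqref{eq:Omega} and the Cauchy--Schwarz inequality,
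\[
 F_+(s)\le C\,\Omega(s)\Bigl(\int e^{-(x-x(s))^2/4}f(x)^2\,dx\Bigr)^{1/2}.
\]
Since $|x(s)-s|\le M$, we have $e^{-2(s-a)^2/M^2}e^{-(x-x(s))^2/4}\le Ce^{-|x-a|/M}$. Thus Lemma~\ref{lem:sqrt} applies to $F(z)e^{-(z-a)^2/M^2}$ with
\[
 \beta=\beta_a=C\Bigl(\int e^{-|x-a|/M}f(x)^2\,dx\Bigr)^{1/2},
\]
and yields $F(a)\le CM^2\beta_a\Pi(a)$. The sum of $\beta_a^2$ over the atoms of $\nu_\theta$ is at most $CD\int f^2$. Applying \eqref{eq:kkt} to $u=r-p_\theta$, and then the Cauchy--Schwarz inequality, we obtain
\[
 \int f^2=\int\frac{p_\theta r}m-\sum_{b\in B}\eta_b\,p_\theta(b)=\int F\,d\nu_\theta
 \le CM^2\Bigl(D\int f^2\Bigr)^{1/2}\rho_\theta^{1/2},
\]
where $\rho_\theta=\sum_{a\in S}\sigma_a^2+\theta^2\Pi(a_-)^2+\theta^2\Pi(a_+)^2$. Hence $\int r^2/m\le CM^4D\rho_\theta$.

\emph{Quadrature.} Apply Proposition~\ref{prop:quad} to $U_B$ and $\nu_\theta$ on $[a_-,a_+]$. It gives a positive measure $\nu'_\theta$ with at most $k$ atoms such that, with $q_\theta=\varphi*\nu'_\theta$, the function $p_\theta-q_\theta$ has double zeros on $B$. So does $q_\theta-(p_\theta-r)$. Lemma~\ref{lem:zeros}(b) applies to the first function because $\nu'_\theta$ has at most $k$ atoms, and to the second because $p_\theta-r\in U_A$. Both are therefore nonnegative:
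\[
 0\le p_\theta-q_\theta\le r .
\]
As $\theta\to0$, a subsequence of $\nu'_\theta$ converges weakly to a positive measure $\nu'$ with at most $k$ atoms. Fatou's lemma completes the proof.
\end{proof}

\paragraph{Step 6: Conclusion.}
If $|S|\le k$, let $q=p_0$. Otherwise take $q$ from Lemma~\ref{lem:positive}. In both cases $0\le q\le p$, and Lemmas~\ref{lem:reduce}, \ref{lem:compare}, \ref{lem:nodes} and \ref{lem:positive} give
\[
 \int\frac{(p-q)^2}m\le2\eps+CM^6D^6(\tau_k+\eps)\le CL^{24}(\tau_k+\eps).
\]
Since $0\le p-q\le p\le m$, we have $(p-q)^2(1/p-1/m)\le m-p$, and the integral of $m-p$ is $3\eps$. The choice $\eps=\eps_0\tau_k/6$ proves (ii).

It remains to deduce \eqref{eq:main}. Let $\rho=\int(p-q)^2/p$. If $\rho\le1/4$, then $\alpha=\int q\ge1-\sqrt\rho\ge1/2$. The mixture $Q\in\G_k$ with density $q/\alpha$ then satisfies
\[
 H^2(P,Q)\le D_{\mathrm{KL}}(Q\|P)\le\chi^2(Q\|P)=\alpha^{-2}\operatorname{Var}_P(q/p)\le4\rho .
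\]
If $\rho>1/4$, the three quantities in the theorem are at most $2<8\rho$. The lower bounds follow from (i), $H^2\le D_{\mathrm{KL}}\le\chi^2$ and $H^2\le2$. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:partial}}

Suppose that a test between $P^{\otimes n}$ and $Q^{\otimes n}$ has both errors at most $\delta$. The Cauchy--Schwarz inequality on its two decision regions gives
\begin{equation}\label{eq:lecam}
 \bigl(1-H^2(P,Q)/2\bigr)^n\le2\sqrt\delta .
\end{equation}

For Theorem~\ref{thm:lower}, deleting the lightest component of $P$ and renormalizing shows that $H^2(P,\G_{k-1})\le2-\sqrt2<1$. Since $1-x/2\ge e^{-x}$ on $[0,1]$, \eqref{eq:lecam} gives $nH^2(P,\G_{k-1})\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. Now apply \eqref{eq:main}, with $\tau_{k-1}=\kappa_k^2$.

For Theorem~\ref{thm:partial}, \eqref{eq:lecam} and Bernoulli's inequality give $nH^2(P,\G_{j-1})\ge2-\sqrt2$, and \eqref{eq:main} gives the first claim. For the second, apply Lemma~\ref{lem:reduce} with $\eps=\eps_0\kappa_j^2/6$. The measure $\nu_0$ has $k_0\le C(1+R_0)\ell(\kappa_j^2)$ atoms, and $\int(p-p_0)^2/p\le\eps$. By Lemma~\ref{lem:op}(a), $\tau_{k_0}\le C\kappa_j^2$. Therefore
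\[
 \kappa_j^2\le\tau_{j-1}\le k_0\kappa_j^2+\tau_{k_0}\le C(1+R_0)\,\ell(\kappa_j^2)\,\kappa_j^2,
\]
and the second claim follows from the first. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If $\Lambda^{3/2}>n$, then $\widehat k=0$ and the claim holds because $\kappa_1\le(8\pi)^{1/4}$. Otherwise put $\eps=\Lambda^{3/2}/n\in[1/n,1]$ and $m=p+\eps$. This weight satisfies \eqref{eq:convex}, with $\gamma$ equal to $\nu$ plus $\eps$ times Lebesgue measure. Note that $h\sqrt\Lambda\le1$. Splitting $\int|x-a|\varphi_a(x)\,d\nu(a)$ at $|x-a|=2\sqrt\Lambda$ gives
\begin{equation}\label{eq:lip}
 |m'|=|p'|\le2\sqrt\Lambda\,m .
\end{equation}
Let $\widetilde H$ be defined like $\widehat H$, with $m(ih)$ in place of $\widehat m_i$. We identify $\ell^2(\mathbb Z)$ isometrically with the functions in $L^2(\R)$ that are constant on the cells $[ih-h/2,ih+h/2)$, and extend matrices by zero on the orthogonal complement.

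\emph{The weights.} Let $n(I)$ be the number of samples in $I$. Cut $\R$ into $n$ intervals of probability $1/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every union $I$ of consecutive pieces satisfies $|n(I)-nP(I)|\le nP(I)/2+C\Lambda$. Any interval lies between two such unions, the smaller possibly empty, whose probabilities differ by at most $2/n$. So $n(I)+\Lambda\asymp nP(I)+\Lambda$ for all intervals. If $I$ has length $\Lambda^{-1/2}$, then $nP(I)+\Lambda=n\int_Im$. With \eqref{eq:lip}, this shows that
\begin{equation}\label{eq:weights}
 \widehat m_i\asymp m(ih)\quad\text{for all }i\in\mathbb Z .
\end{equation}

\emph{The bias.} Let $(x,y)$ lie in the product of cells $i$ and $j$, and write $u=(x+y)/2$ and $t=x-y$. The kernel of $\E\widetilde H$ at this point is $\E\widetilde H_{ij}/h$. The number $2P(B_{i+j})/h$ is an average of $p$ over points within distance $h$ of $u$. By \eqref{eq:lip} and \eqref{eq:convex}, if $|i-j|h\le4\sqrt\Lambda$, this kernel differs from $K_{\nu,m}(x,y)$ by at most
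\[
 Ch\sqrt\Lambda\,\frac{m(u)e^{-t^2/8}}{(m(x)m(y))^{1/4}}\le Ch\sqrt\Lambda\,e^{-t^2/16}.
\]
Otherwise $|t|\ge4\sqrt\Lambda-h$, and the difference is $K_{\nu,m}(x,y)\le e^{-t^2/16}$. Schur's test gives $\norm{\E\widetilde H-T_{\nu,m}}\le C\sqrt{\Lambda/n}$.

\emph{The fluctuation.} We have $\widetilde H=\frac1n\sum_rY_r$, where $Y_r$ is the matrix built from the single observation $X_r$. If $X_r\in B_l$, then $Y_r$ is supported on the antidiagonal $i+j=l$. So $Y_r^2$ is diagonal, and \eqref{eq:convex} gives
\[
 (Y_r^2)_{ii}\le\frac{4\,e^{-(ih-lh/2)^2/2}}{m(lh/2)} .
\]
Thus $\norm{Y_r}\le2\eps^{-1/2}$ and $\operatorname{tr}Y_r^2\le Cn^{3/2}$. Since $P(B_l)\le Ch\,m(lh/2)$, we also have $\norm{\E Y_r^2}\le C$. Apply Proposition~\ref{prop:bern} to the finite sections of $(Y_r-\E Y_r)/n$. For $V$ take the corresponding section of $(\E Y_1^2+e_0e_0^*)/n$, where $e_0$ is a coordinate vector. Then $\norm V\asymp1/n$ and $\operatorname{tr}V/\norm V\le Cn^{3/2}$, uniformly in the section. Letting the section grow, we obtain, with probability at least $1-\delta/2$,
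\[
 \norm{\widetilde H-\E\widetilde H}\le C\sqrt{\Lambda/n}+\frac{C\Lambda}{n\sqrt\eps}\le C\sqrt{\Lambda/n}.
\]

\emph{Counting eigenvalues.} Let $\widehat\lambda_j$ and $\widetilde\lambda_j$ be the positive eigenvalues of $\widehat H$ and $\widetilde H$ in decreasing order, followed by zeros. On the two events above, there are absolute constants $C_1,C_2\ge1$ with
\[
 |\widetilde\lambda_j-\kappa_j(\nu,m)|\le C_1\sqrt{\Lambda/n},\qquad C_2^{-1}\widetilde\lambda_j\le\widehat\lambda_j\le C_2\widetilde\lambda_j .
\]
The first bound is Weyl's inequality. The second follows from the min--max principle, since by \eqref{eq:weights} the two matrices are congruent through a diagonal matrix with entries of order one. Set $C_0=2C_1C_2$.

If $\widehat\lambda_j>C_0\sqrt{\Lambda/n}$, then $\kappa_j\ge\kappa_j(\nu,m)>\sqrt{\Lambda/n}$. This is the upper bound on $\widehat k$. If $\widehat\lambda_j\le C_0\sqrt{\Lambda/n}$, then $\kappa_j(\nu,m)\le C\sqrt{\Lambda/n}$. Let $W=\{m>2p\}=\{p<\eps\}$. By Lemma~\ref{lem:op}(b), $K_P(x,y)\le\min\{\sqrt\eps,e^{-(x-y)^2/16}\}$ on $W\times W$. Schur's test gives $\norm{1_WT_P1_W}\le C\sqrt{\eps\Lambda}$. By Lemma~\ref{lem:op}(c), $\kappa_j\le C\Lambda^{5/4}/\sqrt n$. This is the lower bound on $\widehat k$. \qed

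\subsection{Proofs of Propositions \ref{prop:product} and \ref{prop:random}}

Write $\psi_a=\sqrt{\varphi_a}$. The matrix $G$ in \eqref{eq:gram} is the Gram matrix of the functions $\sqrt{w_i}\,\psi_{\mu_i}$ in $L^2(p^{-1/2}dx)$. Let $d_i$ be the distance in this space from $\psi_{\mu_i}$ to the span of the other $\psi_{\mu_j}$. Since $(G^{-1})_{ii}=1/(w_id_i^2)$,
\begin{equation}\label{eq:dist}
 k^{-1}\min_iw_id_i^2\le\kappa_k\le\min_iw_id_i^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:product}]
Relabel the means so that $i=k$, and consider the divided differences $\psi[\mu_1,\dots,\mu_j]$, $j\le k$, of the map $a\mapsto\psi_a$. Then $d_k$ equals $\prod_{j<k}|\mu_k-\mu_j|$ times the distance from the last divided difference to the span of the earlier ones. The weight $p^{-1/2}$ lies between $1$ and $\varphi(|x|+R_0)^{-1/2}$. For each of these two fixed weights, the divided differences are continuous in $\mu\in[-R_0,R_0]^k$ and linearly independent, including when means coincide. By compactness, the distance is bounded above and below by constants depending on $k$ and $R_0$. Now use \eqref{eq:dist}.
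\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
All statements below hold with probability tending to one. The probability that all gaps exceed $d$ is $(1-(k-1)d/k)^k$, so some pair satisfies $|\mu_i-\mu_j|\le(\log k)/k$. Since $p\ge\varphi_{\mu_i}/k$, \eqref{eq:dist} gives
\[
 \kappa_k\le k^{-1/2}\int\frac{(\psi_{\mu_i}-\psi_{\mu_j})^2}{\sqrt{\varphi_{\mu_i}}}\le Ck^{-5/2}\log^2k .
\]

For the lower bound, put $r=(\log k)^{3/4}$. By Chernoff's bound, every interval of length $2r$ contains at most $\log k$ means. So $p\le C(\log k)/k$, and $\kappa_k\ge c(k\log k)^{-1/2}\lambda_{\min}(\Gamma)$, where $\Gamma_{ij}=\int\psi_{\mu_i}\psi_{\mu_j}=e^{-(\mu_i-\mu_j)^2/8}$. By Plancherel's theorem, the squared norm in the reproducing kernel space $\mathcal H$ of this kernel is a constant multiple of $\int_{\mathbb C}|g(s+iy)|^2e^{-y^2/2}ds\,dy$. With products over the $j\ne i$ such that $|\mu_j-\mu_i|\le r$, define
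\[
 g_i(z)=e^{-(z-\mu_i)^2/8}\prod_j\frac{\mu_j-z}{\mu_j-\mu_i},\qquad
 \beta_i=\prod_j\Bigl(1+\frac r{|\mu_j-\mu_i|}\Bigr).
\]
For large $k$, the product in $g_i$ has modulus at most $\beta_i\max\{1,|z-\mu_i|/r\}^{\log k}\le\beta_ie^{|z-\mu_i|^2/16}$. Hence $\norm{g_i}_{\mathcal H}\le C\beta_i$. Also $g_i(\mu_i)=1$, and $|g_i(\mu_j)|\le\beta_ie^{-r^2/16}$ for all $j\ne i$.

Fix $\theta\in(0,1)$. Conditioning on $\mu_i$ gives
\[
 \E\beta_i^\theta\le\Bigl(1+\frac2k\int_0^r(r/t)^\theta\,dt\Bigr)^k\le e^{2r/(1-\theta)}=k^{o(1)}.
\]
By Markov's inequality, $\sum_i\beta_i^2\le(\sum_i\beta_i^\theta)^{2/\theta}\le k^{2/\theta+o(1)}$. Since $e^{-r^2/16}$ decays faster than any power of $k$, the matrix $(g_i(\mu_j))$ is within $1/2$ of the identity in operator norm. For $\alpha\in\R^k$, the reproducing property gives
\[
 \frac{|\alpha|^2}4\le\sum_i\Bigl|\sum_j\alpha_jg_i(\mu_j)\Bigr|^2\le C\,\alpha^{\mathrm T}\Gamma\alpha\sum_i\beta_i^2 .
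\]
So $\lambda_{\min}(\Gamma)\ge k^{-2/\theta-o(1)}$. As $\theta<1$ is arbitrary, the claim about $\kappa_k$ follows. The rest is Corollary~\ref{cor:nstar}.
\end{proof}

\end{document}
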